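\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\bbR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cV{\mathcal{V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Log-Concave Background of a Smooth Positive Density on a Cube:\\ Polynomial Time in Every Fixed Dimension, and a Conditional Statistical--Computational Gap under Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{acj} define the log-concave background of a density as its log-concave minorant of largest integral. This is a non-convex optimization problem, which they handle on the real line by local search. We show that, in every fixed dimension $d$, it can be solved globally to accuracy $\eps$ in time polynomial in $1/\eps$, provided the density is supported on a cube and its logarithm is Lipschitz and semiconcave with a known constant. The reason is that the non-convexity involves only finitely many parameters, whose number does not depend on $\eps$. When the log-density also has a Lipschitz gradient, this yields a polynomial-time estimator of the background weight with error $O((\log n/n)^{2/(d+4)})$. Both results hold as well for a background that is symmetric and log-concave. For that background we prove that the degree of the polynomial has to grow with $d$: under the randomized exponential time hypothesis, for $d$ large and a smoothness constant depending only on $d$, an estimator that runs in time $O(n^a)$ and has error $O(n^{-\gamma})$ must have $\gamma = O(a/d^2)$. Thus a statistical--computational gap is present in fixed dimension.
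\end{abstract}

\section{Introduction}

\subsection{Mixtures with an unknown background}

In a two-component mixture $f = \pi g + (1-\pi) g'$, the density $g$ often stands for a background, such as the null distribution in multiple testing, and $g'$ for a signal about which nothing is assumed. The weight $\pi$ is then not identifiable. When $g$ is known, \cite{patra} resolve this by taking the largest weight compatible with $f$. The mixture index of fit of \cite{rudas} rests on the same principle.

\cite{acj} let $g$ range over a shape-constrained class. For the class of log-concave densities, their parameter is
\begin{equation}\label{pi0}
\pi_0 := \sup\big\{\textstyle\int h : \text{$h$ is log-concave and $0 \le h \le f$ a.e.}\big\},
\end{equation}
and we call any maximizer a \emph{background} of $f$. They work on the real line, and close by proposing two extensions: to higher dimensions, and to backgrounds that are both symmetric and log-concave. We write $\pi_0^{\rm s}$ for the value of \eqref{pi0} when $h$ is also required to be even.

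\subsection{The computational question}

Symmetric backgrounds and monotone backgrounds are given by explicit formulas. The log-concave background is not. In terms of $v = \log h$, one has to \emph{maximize} the convex functional $\int e^v$ over the convex set of concave minorants of $\log f$. \cite{acj} discretize this problem and apply sequential quadratic programming, with no guarantee of reaching the maximum. This matters for inference, since their consistency result and their upper confidence limit both concern the global maximum.

Exhaustive search is of little help. An $\eps$-net of the bounded Lipschitz concave functions on a $d$-dimensional cube has $\exp(\Theta(\eps^{-d/2}))$ elements \citep{bronshtein}, so with time polynomial in the sample size $n$ it only delivers an accuracy that is a negative power of $\log n$. Can the plug-in estimator be computed, to within its statistical error, in polynomial time? If so, can the degree of the polynomial be taken independent of the dimension, as it can for the log-concave maximum likelihood estimator \citep{axelrod}?

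\subsection{Our contribution}

We consider densities on a cube whose logarithm is Lipschitz and semiconcave, with a known constant. Every positive, twice continuously differentiable density on the cube is of this type. For these densities we answer the first question positively in every fixed dimension. For symmetric log-concave backgrounds we answer the second one negatively, under a standard worst-case hypothesis.

In Section~\ref{sec:structure} we prove an inequality showing that the constraint in \eqref{pi0} is curved enough to overcome the convexity of the objective at all small spatial scales. As a result, every local maximizer is determined by its averages over a fixed finite partition of the cube.

In Section~\ref{sec:method} we search over these averages and recover the rest by linear programming. This computes $\pi_0$ and $\pi_0^{\rm s}$ to accuracy $\eps$ in time polynomial in $1/\eps$ (Theorem~\ref{thm:algo}). If the log-density has a Lipschitz gradient, it gives polynomial-time estimators with error $O((\log n/n)^{2/(d+4)})$ (Theorem~\ref{thm:stat}).

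In Section~\ref{sec:lower} we assume the randomized exponential time hypothesis. For large $d$, and over a smoothness class of this last kind depending only on $d$, we show that estimating $\pi_0^{\rm s}$ at rate $n^{-\gamma}$ in time $O(n^a)$ forces $a \ge c\gamma d^2$ (Theorem~\ref{thm:gap}). The rate of Theorem~\ref{thm:stat} is therefore attainable in polynomial time, but only with a degree at least proportional to $d$.

Section~\ref{sec:discussion} describes what these results leave open.

\subsection{More related work}

Problem \eqref{pi0} is a functional version of potato peeling, which asks for the largest convex subset of a given set \citep{goodman}. For polygons there is an exact polynomial-time algorithm \citep{changyap} and a fast approximation scheme \citep{cabello}. Both use dynamic programming along the boundary curve. For point obstacles in dimension three or more, \cite{dht} give a scheme whose running time is exponential in a power of $1/\eps$. Our theorem does not cover point obstacles. For smooth obstacles, we know of no earlier scheme that is polynomial in $1/\eps$ in all dimensions.

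Log-concave maximum likelihood, in contrast, is a convex problem \citep{cule}. Mixtures with symmetric log-concave components are fitted by \cite{pu}, and \cite{xiang} is a recent study of multiple testing under an unknown symmetric null.

Statistical--computational gaps are usually derived from average-case hypotheses, with the dimension growing \citep{berthet}. Gaps based on worst-case hypotheses are obtained by \cite{zhang} for sparse regression and by \cite{blanc} for PAC learning. Lower bounds whose exponent grows with the dimension are known for several geometric problems on point sets \citep{gkww}.

\begin{rem}
Several of our tools are borrowed. The competitor \eqref{prox} is a proximal average \citep{bglw}. Searching over the few non-concave directions of a problem is the strategy of \cite{vavasis} for quadratic programs. Repeated linearization is the concave--convex procedure \citep{yuille}, and we encode concavity as in convex regression \citep{seijo}. Determination by finitely many local averages has a precedent in fluid dynamics \citep{jones}. Grouping the clauses of a formula is a standard device \citep{lms}. What we add is the inequality of Theorem~\ref{thm:key}, the contraction it implies, and the construction of Theorem~\ref{thm:encode}.
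\end{rem}

\section{Log-concave background component}\label{sec:structure}

Let $\Omega = [-1,1]^d$ and let $L \ge 1$ be an integer. We denote by $\cF_d(L)$ the class of densities that vanish outside $\Omega$ and are of the form $f = e^u$ on $\Omega$, where
\begin{align}\label{class}
|u(x) - u(y)| \le L|x-y|, && u(x+a) + u(x-a) - 2u(x) \le L^2 |a|^2,
\end{align}
whenever the points involved are in $\Omega$. (Throughout, $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.) The second condition is semiconcavity. It holds if $\nabla u$ exists and is $L^2$-Lipschitz, and $\cF^2_d(L)$ denotes the subclass where this is the case.

Let $\cV$ be the convex set of concave, $L$-Lipschitz functions $v$ on $\Omega$ such that $v \le u$. \emph{Sections~\ref{sec:structure} and~\ref{sec:method} treat $\pi_0$ and $\pi_0^{\rm s}$ together.} In the symmetric case, all minorants, including the members of $\cV$, are required to be even, and $\pi_0$ is to be read as $\pi_0^{\rm s}$. The density $f$ need not be even.

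\begin{thm}\label{thm:exist}
Let $f \in \cF_d(L)$. Every log-concave $h$ with $0 \le h \le f$ a.e.\ satisfies $h \le e^v$ a.e.\ on $\Omega$ for some $v \in \cV$. Consequently
\[
\pi_0 = \max_{v \in \cV} \int_\Omega e^v,
\]
and the backgrounds of $f$ are the exponentials of the maximizers. Any maximizer satisfies $|v| \le 5dL$.
\end{thm}

\begin{proof}
We may assume that $\int h > 0$. Let $K$ be the interior of the convex set $\{h > 0\}$. Since $h$ is continuous on $K$, we have $K \subset \Omega$ and $\log h \le u$ on $K$. Define
\[
v(x) = \sup_{y \in K} \big\{\log h(y) - L|x-y|\big\}.
\]
Then $v \le u$ by \eqref{class}, and $v \ge \log h$ on $K$. The function $v$ is $L$-Lipschitz, is even if $h$ is, and is concave as the partial supremum of a jointly concave function.

By adding a constant, we may restrict the maximization to those $v \in \cV$ that equal $u$ somewhere, and a maximizer has to be one of them. As $f$ is a density, $u$ takes the value $-d\log 2$, so these functions satisfy $|v| \le d\log 2 + 4\sqrt d L \le 5dL$. The maximum is attained by the Arzel\`a--Ascoli theorem.
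\end{proof}

We say that $v_* \in \cV$ is \emph{stationary} if
\begin{equation}\label{stationary}
\int_\Omega (w - v_*)\, e^{v_*} \le 0 \quad \text{for all } w \in \cV.
\end{equation}
Since $\cV$ is convex, every local maximizer is stationary. By Theorem~\ref{thm:exist}, the inequality \eqref{stationary} extends to every continuous concave minorant $w$ of $u$, whatever its Lipschitz constant.

Set $M = 4080\,d$ and divide $\Omega$ into $k = (2LM)^d$ cubes of side $1/(LM)$, called \emph{cells}. Let $P$ be the operator that replaces a function by its Lebesgue average on each cell. If $\delta$ is the difference of two members of $\cV$, then
\begin{equation}\label{osc}
\|\delta - P\delta\|_\infty \le 2\sqrt d/M \le 1/2.
\end{equation}
Given a stationary $v_*$, we write $\mu$ for the probability distribution on $\Omega$ with density proportional to $e^{v_*}$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

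Moving away from $v_*$ incurs a loss at first order and, the exponential being convex, a gain at second order. The next result shows that the loss outweighs the part of the gain that is due to variation within the cells.

\begin{thm}\label{thm:key}
Let $f \in \cF_d(L)$ and let $v_*$ be stationary. For any $v \in \cV$, with $\delta = v - v_*$,
\begin{equation}\label{key}
\|\delta - P\delta\|_\mu^2 \le \frac1{60} \int (v_* - v)\, d\mu .
\end{equation}
\end{thm}

\begin{proof}
We build a minorant of $u$ that improves on the average of $v$ and $v_*$, and then bound the improvement from both sides.

Extend $v$ to $\bbR^d$ by $\tilde v(x) = \max_{y \in \Omega}\{v(y) - 3L|x-y|\}$. This function is concave, is $3L$-Lipschitz, and agrees with $v$ on $\Omega$. Extend $v_*$ in the same way, and define
\begin{equation}\label{prox}
w(x) = \sup_{a \in \bbR^d} \Big\{\tfrac12 \tilde v(x+a) + \tfrac12 \tilde v_*(x-a) - 5L^2|a|^2\Big\}.
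\end{equation}
Then $w$ is finite, Lipschitz and concave, and it is even if $v$ and $v_*$ are.

We claim that $w \le u$ on $\Omega$. Fix $x \in \Omega$ and $a \in \bbR^d$. Let $y_0, y_1 \in \Omega$ attain the maxima defining $\tilde v(x+a)$ and $\tilde v_*(x-a)$, and put $t_0 = |x+a-y_0|$ and $t_1 = |x-a-y_1|$. Comparing $y_0$ with the candidate $x$ gives
\[
3Lt_0 - 3L|a| \le v(y_0) - v(x) \le L(t_0 + |a|),
\]
so that $t_0 \le 2|a|$. Likewise $t_1 \le 2|a|$. Hence $|y_0 - y_1|/2 \le 3|a|$, while the midpoint of $y_0$ and $y_1$ is within $(t_0+t_1)/2$ of $x$. By \eqref{class},
\[
\tfrac12 v(y_0) + \tfrac12 v_*(y_1) \le \tfrac12 u(y_0) + \tfrac12 u(y_1) \le u(x) + \tfrac12 L(t_0+t_1) + \tfrac92 L^2|a|^2 .
\]
Subtracting $\frac32 L(t_0+t_1) + 5L^2|a|^2$ proves the claim.

Let $g = w - (v+v_*)/2$, which is nonnegative on $\Omega$, as seen by taking $a = 0$. Applying \eqref{stationary} to $w$ yields
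\begin{equation}\label{gain_upper}
\int g\, d\mu \le \frac12 \int (v_* - v)\, d\mu .
\end{equation}

For a lower bound on $g$, consider a line parallel to a coordinate axis that meets a cell $Q$ in a segment $I$. Let $p$ and $q$ be the restrictions of $\tilde v$ and $\tilde v_*$ to that line, parameterized by arc length. The measure $\nu = -(p+q)''$ is nonnegative, with total mass at most $12L$. If $p$ and $q$ are differentiable at $t \in I$, then for any real $a$,
\[
p(t+a) - p(t) + q(t-a) - q(t) \ge a\,\delta'(t) - |a|\,\nu\big([t-|a|, t+|a|]\big).
\]
Fix $\tau \ge 0$, and in \eqref{prox} shift along the line by $a = \pm\tau$, with the sign of $\delta'(t)$. This gives
\[
g(t) \ge \tfrac12 \tau |\delta'(t)| - \tfrac12 \tau\, \nu([t-\tau, t+\tau]) - 5L^2\tau^2 \quad \text{for almost all } t \in I.
\]
Write $V = \int_I |\delta'|$. Since $\int_{\bbR} \nu([t-\tau,t+\tau])\,dt \le 24L\tau$ and $I$ has length at most $1/L$, we obtain $\int_I g \ge \tau V/2 - 17L\tau^2$. The choice $\tau = V/(68L)$ leads to
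\[
V^2 \le 272 L \int_I g .
\]
On $I$, the function $\delta$ takes its values in an interval of length $V$. Therefore, with $\bar\delta$ denoting its average over $I$,
\begin{equation}\label{line}
\int_I (\delta - \bar\delta)^2 \le \frac{V^2}{4LM} \le \frac{68}{M}\int_I g .
\end{equation}

Let $P_i$ be the operator on $L^2(Q)$ that averages over the $i$th coordinate. These are commuting orthogonal projections with product $P$, so that ${\rm Id} - P \le \sum_i ({\rm Id} - P_i)$ as quadratic forms. Integrating \eqref{line} over the lines in each direction, we get
\[
\int_Q (\delta - P\delta)^2 \le \sum_{i=1}^d \int_Q (\delta - P_i\delta)^2 \le \frac{68d}{M}\int_Q g = \frac1{60}\int_Q g .
\]
The density of $\mu$ varies on $Q$ by a factor of at most $e^{\sqrt d/M} \le 2$. Summing over the cells gives $\|\delta - P\delta\|_\mu^2 \le \frac1{30}\int g\,d\mu$, and \eqref{gain_upper} completes the proof.
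\end{proof}

Once the cell averages are approximately right, it follows that maximizing a linearization of the objective is a contraction.

\begin{thm}\label{thm:contract}
Let $f \in \cF_d(L)$ and let $v_*$ be stationary.

(a) Suppose that $r > 0$, a measurable function $\psi$, and $w \in \cV$ satisfy
\begin{align*}
\|\psi - v_*\|_\infty \le 1, && \|\psi - v_*\|_\mu \le r, && \|P(w - v_*)\|_\infty \le \frac r6, && \int_\Omega (w - v_*)\,e^{\psi} \ge -r^2 \int_\Omega e^{v_*}.
\end{align*}
Then $\|w - v_*\|_\mu \le r/3$ and $\int_\Omega e^w \ge (1 - 2r^2)\int_\Omega e^{v_*}$.

(b) If $v$ is also stationary, then $\|v - v_*\|_\mu \le 6\|P(v - v_*)\|_\infty$. In particular, a background is determined among all backgrounds by the $k$ cell averages of its logarithm.
\end{thm}

\begin{proof}
(a) Let $t = \|w - v_*\|_\mu$. Using $|1 - e^s| \le 2|s|$ for $|s| \le 1$ and the Cauchy--Schwarz inequality,
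\[
G := \int (v_* - w)\,d\mu = \int (v_* - w)\,e^{\psi - v_*} d\mu + \int (v_* - w)(1 - e^{\psi - v_*})\,d\mu \le r^2 + 2rt .
\]
Theorem~\ref{thm:key} gives $t \le r/6 + \sqrt{G/60}$. If we had $r < 3t$, then $G < 15t^2$, and this would give $t < t/2 + t/2$. Hence $t \le r/3$, and so $G \le 2r^2$. Finally, $\int e^{w - v_*}d\mu \ge 1 - G$.

(b) Let $\delta = v - v_*$. If $\|\delta\|_\infty > 1$, then \eqref{osc} gives $\|P\delta\|_\infty \ge \|\delta\|_\infty/2$, which suffices. Otherwise, suppose that $r := \|\delta\|_\mu > 6\|P\delta\|_\infty$. Part (a) applies with $\psi = w = v$, its last condition following from the stationarity of $v$. It gives $r \le r/3$, a contradiction.
\end{proof}

\section{Numerical method and estimation}\label{sec:method}

\subsection{Numerical method}

Suppose that we can evaluate a function $\hat u$ with $|\hat u - u| \le \eps$, where $\eps \le 1/400$. Its values are rational numbers with $O(\log(dL/\eps))$ bits. Set
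\begin{align*}
\sigma = 1/\lfloor \eps^{-1/2}\rfloor \le 1/20, && \eta = \sigma^2 \in [\eps, 4\eps].
\end{align*}
To keep the constraints linear we will bound slopes coordinatewise. For this reason, $\cV$, the cells and $P$ are defined in this section with $L_1 = dL$ in place of $L$, so that $k = (2L_1M)^d$.

Divide each cell into $\eta^{-d}$ equal cubes, called \emph{subcells}, and let $\cG$ be the set of their centers. This set is symmetric and does not contain the origin. An $L_1$-Lipschitz function changes by at most $\eta$ between a point and the center of its subcell.

Given $\theta = (\theta_Q) \in \bbR^k$ and positive weights $(\omega_x)_{x \in \cG}$, consider the following linear program in the variables $y_x \in \bbR$ and $s_x \in \bbR^d$:
\begin{equation}\label{lp}
\begin{aligned}
\text{maximize} \quad & \textstyle\sum_{x \in \cG} \omega_x y_x \\
\text{subject to} \quad & y_x \le \hat u(x) + \eta, \quad \|s_x\|_\infty \le L, \quad y_{x'} \le y_x + s_x\cdot(x'-x) \quad \text{for all } x, x' \in \cG, \\
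& \big|\text{average of } (y_x)_{x \in \cG \cap Q} - \theta_Q\big| \le \sigma \quad \text{for every cell } Q.
\end{aligned}
\end{equation}
In the symmetric case we add the constraints $y_{-x} = y_x$ and $s_{-x} = -s_x$. To a feasible point we associate the concave function
\begin{equation}\label{interp}
w(z) = \min_{x \in \cG}\big\{y_x + s_x\cdot(z - x)\big\} - 4\eta .
\end{equation}
We identify the weights with the function $\psi$ that equals $\log\omega_x$ on the subcell of $x$. Table~\ref{tab:algo} describes the procedure.

\begin{table}[ht]
\centering
\caption{Global computation of a log-concave background.}\label{tab:algo}
\medskip
\begin{tabular}{p{0.9\textwidth}}
\toprule
\textbf{inputs}: $d$, $L$, $\eps$, and the values of $\hat u$ on $\cG$\\
\midrule
\textbf{for} each $\theta \in (\sigma\mathbb{Z} \cap [-5dL, 5dL])^k$ for which \eqref{lp} is feasible \textbf{do}\\
\quad choose rational weights with $|\log\omega_x - \theta_Q| \le \eta$ for $x \in \cG \cap Q$\\
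\quad \textbf{for} $t = 0, 1, \dots, \lceil\log_2(1/\sigma)\rceil$ \textbf{do}\\
\qquad solve \eqref{lp} and form $w$ as in \eqref{interp}\\
\qquad choose new rational weights with $|\log\omega_x - w(x)| \le \eta$ for $x \in \cG$\\
\quad record the last $w$, with the score $\int_\Omega e^\psi$ given by the last weights\\
\midrule
\textbf{return} the largest score $\hat\pi_0$ and the corresponding $\hat h = e^w$ (zero if nothing was recorded)\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm:algo}
Let $d \ge 1$, $f \in \cF_d(L)$ and $\eps \le 1/400$, and suppose that $|\hat u - \log f| \le \eps$ on $\cG$. The procedure of Table~\ref{tab:algo} returns a log-concave $\hat h \le f$, even in the symmetric case, and a number $\hat\pi_0$, such that
\begin{align*}
\int \hat h \ge (1 - C\eps)\pi_0, && |\hat\pi_0 - \pi_0| \le C\eps\,\pi_0,
\end{align*}
where $C$ is an absolute constant. It uses at most $(L/\eps)^{C_d L^d}$ bit operations, where $C_d$ depends only on $d$.
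\end{thm}

\begin{proof}
For any feasible point, the function $w$ in \eqref{interp} is concave and $L_1$-Lipschitz, and is even in the symmetric case. At $x \in \cG$ it equals $y_x - 4\eta \le u(x) - 2\eta$. Thus $w \le u$ on all of $\Omega$, and $w \in \cV$. After each update of the weights,
\begin{equation}\label{round}
\|\psi - w\|_\infty \le 2\eta .
\end{equation}

Let $v_*$ be a maximizer. By Theorem~\ref{thm:exist}, it is $L$-Lipschitz and bounded by $5dL$ in absolute value. So the outer loop includes a $\theta$ for which the values and supergradients of $v_*$ on $\cG$ form a feasible point of \eqref{lp}. (In the symmetric case we choose opposite supergradients at $x$ and $-x$.) We follow the inner loop for this $\theta$.

Let $w$ come from a solution of \eqref{lp} with weights $\psi$. On the subcell of $x$, the function $w - v_*$ is within $6\eta$ of $y_x - v_*(x)$. The constraint on the averages and the optimality of the solution then give, respectively,
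\begin{align}\label{lp_facts}
\|P(w - v_*)\|_\infty \le 2\sigma + 6\eta \le 3\sigma, && \int_\Omega (w - v_*)\,e^\psi \ge -6\eta\int_\Omega e^\psi .
\end{align}

Put $r_t = \max(2^{-t}, 18\sigma)$. We show by induction that the weights used in round $t$ satisfy
\[
\|\psi - v_*\|_\infty \le 1, \qquad \|\psi - v_*\|_\mu \le r_t .
\]
For $t = 0$, we have $\|\psi - v_*\|_\infty \le \eta + \sigma + \sqrt d/M \le 1 = r_0$. Suppose that the claim holds in round $t$. Since $3\sigma \le r_t/6$ and $6e\eta \le r_t^2$, the bounds \eqref{lp_facts} allow us to apply Theorem~\ref{thm:contract}(a) with $r = r_t$. Together with \eqref{round} and \eqref{osc}, it shows that the new weights satisfy
\[
\|\psi - v_*\|_\mu \le r_t/3 + 2\eta \le r_t/2 \le r_{t+1}, \qquad \|\psi - v_*\|_\infty \le 3\sigma + 1/2 + 2\eta \le 1 .
\]

In the last round $r_t = 18\sigma$, so Theorem~\ref{thm:contract}(a) shows that the recorded function has $\int e^w \ge (1 - 648\eta)\pi_0$. For every $\theta$, the score is within a factor $e^{2\eta}$ of $\int e^w$ by \eqref{round}, and $\int e^w \le \pi_0$. Both error bounds follow.

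There are $(10dL/\sigma + 1)^k$ values of $\theta$, with $k = (8160\,d^2L)^d$. Each requires $O(\log(1/\eps))$ linear programs with $(d+1)k\eta^{-d}$ variables. Every $w$ that occurs satisfies $|w| \le 5dL + 1$, so the weights need only $O(dL + \log(1/\eps))$ bits. As linear programs are solvable in polynomial time \citep{khachiyan}, the bound on the running time follows.
\end{proof}

\subsection{Estimation and consistency}

Theorem~\ref{thm:algo} requires no regularity of $\hat u$, so any uniformly accurate density estimator can be plugged in.

\begin{thm}\label{thm:stat}
Fix $d$ and $L$. There are estimators $\hat\pi_0$ and $\hat h$, computable from an i.i.d.\ sample of size $n$ in time polynomial in $n$, and constants $C$ and $n_0$ depending only on $(d, L)$, with the following property. For every $f \in \cF_d^2(L)$ and $n \ge n_0$, with probability at least $1 - 1/n$,
\begin{equation}\label{rate}
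\hat h \le f \qquad \text{and} \qquad |\hat\pi_0 - \pi_0| + \Big(\pi_0 - \int\hat h\Big) \le C\Big(\frac{\log n}{n}\Big)^{2/(d+4)} .
\end{equation}
Moreover, for each such $f$, the uniform distance from $\hat h$ to the set of backgrounds of $f$ tends to zero in probability.
\end{thm}

\begin{proof}
Constants here depend only on $(d,L)$. The density $f$ is bounded above and below on $\Omega$ and has a Lipschitz gradient. Divide $\Omega$ into dyadic cubes of side $b \asymp (\log n/n)^{1/(d+4)}$. Let $(\phi_j)$ consist of an orthonormal basis of the affine functions on each cube, so that $|\phi_j| \le Cb^{-d/2}$, and define
\[
\hat f = \sum_j \Big(\frac1n\sum_{i=1}^n \phi_j(X_i)\Big)\phi_j .
\]
By Taylor's formula, $\|\E\hat f - f\|_\infty \le Cb^2$. Each $\phi_j(X_i)$ has variance at most $\sup f$. By Bernstein's inequality and a union bound, with probability at least $1 - 1/n$ all the coefficients are within $C\sqrt{\log n/n}$ of their means. On that event,
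\[
\|\hat f - f\|_\infty \le Cb^2 + C\sqrt{\log n/(nb^d)} \le C'b^2 .
\]
For $n$ large, the same order of accuracy holds for $\log\hat f$, even when it is computed from $O(\log n)$ digits of each observation. We truncate it to the known range of $u$ and apply Theorem~\ref{thm:algo} with $\eps$ a multiple of $b^2$. This gives \eqref{rate} and the running time.

On the same event, $\log\hat h$ belongs to the set $\{v \in \cV : |v| \le 5dL+1\}$, which is compact for the uniform norm. Since $v \mapsto \int e^v$ is continuous, any maximizing sequence in this set approaches the set of maximizers. This proves the last statement.
\end{proof}

\paragraph{Confidence interval}
The constants in \eqref{rate} do not depend on $f$. For known $L$ and $n \ge n_0$, the theorem thus provides an interval for $\pi_0$ that has coverage at least $1 - 1/n$ over $\cF_d^2(L)$, has length $O((\log n/n)^{2/(d+4)})$, and is computable in polynomial time.

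\section{Symmetric log-concave background component: a lower bound}\label{sec:lower}

We now show that, for $\pi_0^{\rm s}$, the exponent of $1/\eps$ in the running time has to be at least of order $d^2$. The hard densities are close to a multiple of $\exp(-\lambda\|x\|_\infty)$, and their near-optimal minorants have parallelotopes as level sets. The density will restrict the tilt of each pair of opposite facets separately, while the volume will force the matrix of tilts to be symmetric.

In this section $d \ge 2$ is fixed. Unless stated otherwise, positive constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $d$.

\subsection{A nearly flat family}

Let $\lambda$ be a positive integer. Let $S$ be a $d \times d$ matrix with zero diagonal. We write $S_i \in \bbR^{d-1}$ for its $i$th row without the diagonal entry, and $x_{-i}$ for $x$ without its $i$th coordinate. For $\xi, b \in \bbR^d$, define the even concave function
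\[
v_{S,\xi,b}(x) = -\lambda\max_i\big\{|(1+\xi_i)x_i + S_i\cdot x_{-i}| + b_i\big\},
\]
and let $F(S,\xi,b) = \int_\Omega \exp(v_{S,\xi,b})$. Write $v_0(x) = -\lambda\|x\|_\infty$ and $F_0 = \int_\Omega e^{v_0}$, and set
\begin{gather*}
z = \frac1{F_0}\int_\Omega \|x\|_\infty e^{v_0(x)}dx \in (0,1), \qquad \Lambda = \frac{\lambda F_0}{d},\\
\alpha = 2^d\int_0^1 \lambda e^{-\lambda t}t^d\,dt, \qquad \beta = \frac{2^d\lambda e^{-\lambda}}{6}, \qquad \kappa = \frac{\alpha/2 - \beta}{\Lambda}.
\end{gather*}
Since $\alpha \sim 2^d d!\,\lambda^{-d}$ as $\lambda \to \infty$, we can and do fix $\lambda$ so that $\kappa > 0$.

\begin{thm}\label{thm:expand}
Let $\Gamma_i = b_i + z\xi_i - \kappa|S_i|^2$ and $E = |\xi| + |b|$. As $(S,\xi,b) \to 0$,
\[
F(S,\xi,b) = F_0 - \frac\alpha4\,|S - S^\top|^2 - \Lambda\sum_{i=1}^d \Gamma_i + O\big(|S|^3 + E(|S| + E)\big).
\]
\end{thm}

\begin{proof}
We start with $\xi = b = 0$. We have $F(S,0,0) = \int_0^\infty \lambda e^{-\lambda t}V_S(t)\,dt$, where $V_S(t)$ is the volume of
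\[
\{x \in \Omega : \|(I+S)x\|_\infty \le t\}.
\]
Let $s = 2d|S|$. For $t \ge 1+s$ this set is $\Omega$, so $V_S(t) = V_0(t)$. For $t \le 1-s$ the restriction to $\Omega$ is inactive, and because $\tr S = 0$,
\[
V_S(t) = \frac{(2t)^d}{\det(I+S)} = (2t)^d\big(1 + \tfrac12\tr(S^2) + O(s^3)\big).
\]
Now let $t = 1+\tau$ with $|\tau| \le s$. The complement of the set in $\Omega$ is the union of the $2d$ sets $\{x \in \Omega : \pm(x_i + S_i\cdot x_{-i}) > 1+\tau\}$. Each lies within $O(s)$ of its own facet, so their pairwise intersections have volume $O(s^2)$. Each of the two sets with index $i$ has volume $2^{d-1}\E(\zeta_i - \tau)_+$, where $\zeta_i = S_i\cdot U$ and $U$ is uniform on $[-1,1]^{d-1}$. The same holds with $S$ replaced by $0$, so that
\[
V_S(1+\tau) - V_0(1+\tau) = -2^d\sum_i \E\big[(\zeta_i - \tau)_+ - (-\tau)_+\big] + O(s^2).
\]
The integral of the bracket over $\tau \in [-s,s]$ is $s\zeta_i + \zeta_i^2/2$, whose mean is $|S_i|^2/6$. On this range $\lambda e^{-\lambda t} = \lambda e^{-\lambda} + O(s)$. Adding the three ranges,
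\begin{equation}\label{exp1}
F(S,0,0) = F_0 + \tfrac12\alpha\tr(S^2) - \beta|S|^2 + O(|S|^3).
\end{equation}

Next, $v_{S,\xi,b} - v_{S,0,0} = O(E)$ on $\Omega$. Discard the points where the two largest values among $|x_1|, \dots, |x_d|$ are within $C(|S|+E)$ of each other, a set of volume $O(|S|+E)$. At the other points the difference equals $-\lambda(\xi_i|x_i| + b_i)$, where $i$ is the index with $|x_i| = \|x\|_\infty$. Since also $v_{S,0,0} = v_0 + O(|S|)$,
\begin{equation}\label{exp2}
F(S,\xi,b) - F(S,0,0) = -\Lambda\sum_i (b_i + z\xi_i) + O\big(E(|S|+E)\big).
\end{equation}
We add \eqref{exp1} and \eqref{exp2}, and use $\beta + \Lambda\kappa = \alpha/2$ and $|S|^2 - \tr(S^2) = \frac12|S - S^\top|^2$.
\end{proof}

\subsection{Encoding a combinatorial problem}

Given sets $T_1, \dots, T_d \subset \{0, \dots, N-1\}^{d-1}$, we call them \emph{compatible} if there is a symmetric matrix $Z$ with zero diagonal such that $Z_i \in T_i$ for all $i$.

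\begin{thm}\label{thm:encode}
To any such sets one can associate an explicit even function $u$ on $\Omega$, whose values, gradient, and gradient Lipschitz constant are bounded in terms of $d$ alone, with the following property. Let $F_*$ be the largest integral of an even log-concave minorant of $e^u$ on $\Omega$. For $N$ large enough,
\begin{align*}
F_* \ge F_0 - CN^{-9} \ \text{ if the sets are compatible}, && F_* \le F_0 - cN^{-8} \ \text{ if they are not}.
\end{align*}
\end{thm}

\begin{proof}
\emph{Construction.} Let $\omega = N^{-4}$ and $\rho = dN\omega$. For $s \in \bbR^{d-1}$, define
\[
R_i(s) = \omega^2\Big[1 - \sum_{t \in T_i}\big(1 - 4|s/\omega - t|^2\big)_+^2\Big] + (|s| - \rho)_+^2 .
\]
At most one term of the sum is nonzero at any point. Hence $R_i \ge 0$, and $\nabla R_i$ is Lipschitz with an absolute constant. Both $R_i$ and $\nabla R_i$ vanish on $\omega T_i$, and
\begin{align}\label{penalty}
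R_i(s) \ge \omega^2/4 \ \text{ if } \operatorname{dist}(s, \omega T_i) \ge \omega/4, && R_i(s) \ge |s|^2/4 \ \text{ if } |s| \ge 2\rho .
\end{align}
Fix a rational $\vartheta > 0$, depending only on $d$, small enough that the following functions are convex:
\begin{align*}
q_i(y) = \frac{|y|^2}{4\kappa} - \vartheta R_i\Big(-\frac{y}{2\kappa}\Big), && u_i(x) = -\lambda x_i + \lambda q_i(x_{-i}).
\end{align*}

Let $p_i$ be the point with $i$th coordinate $z$ and all other coordinates zero. Put $r_0 = \min(z, 1-z)/3$. Take a small rational $r \in (0, r_0/2]$ and set $\eta = \lambda dr^2/\kappa$. The value of $r$ will be fixed below, depending only on $d$. Let $U_i$ and $U_i'$ be the cubes centered at $p_i$ with half-sides $r$ and $2r$. The $2d$ cubes $\pm U_i'$ are disjoint and interior to $\Omega$. On $U_i'$ we have $v_0(x) = -\lambda x_i$ and $u_i \le v_0 + \eta$.

Let $\chi_i$ be a $C^2$ piecewise polynomial with values in $[0,1]$, equal to $1$ on $U_i$ and to $0$ outside $U_i'$. With $j = \lceil 2\log(2d)/\eta\rceil$, define
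\[
g(x) = \eta - \frac1j\log\sum_{i=1}^d \big(e^{j\lambda x_i} + e^{-j\lambda x_i}\big),
\]
which is smooth and even, and satisfies $v_0 + \eta/2 \le g \le v_0 + \eta$. Finally, let
\begin{equation}\label{hard}
u(x) = g(x) + \sum_{i=1}^d \sum_{\pm} \chi_i(\pm x)\big(u_i(\pm x) - g(x)\big).
\end{equation}
This function is even, equals $u_i$ on $U_i$, and satisfies $u \le v_0 + \eta$. Once $r$ is fixed, it has the stated regularity, uniformly in $N$ and in the sets.

\smallskip
\emph{Compatible sets.} Let $Z$ be as in the definition, and take $S = \omega Z$ and $b_i = \kappa|S_i|^2$. The tangent plane to the convex function $q_i$ at $y = -2\kappa S_i$ is $y \mapsto -S_i\cdot y - b_i$. Therefore
\[
u_i(x) \ge -\lambda(x_i + S_i\cdot x_{-i} + b_i) \ge v_{S,0,b}(x) \quad \text{for all } x.
\]
For $N$ large we also have $v_{S,0,b} \le v_0 + O(\rho) \le g$ on $\Omega$. At every point, $u(x)$ is a convex combination of $g(x)$ and one of the values $u_i(\pm x)$, and $v_{S,0,b}$ is even. Thus $v_{S,0,b} \le u$, and Theorem~\ref{thm:expand} gives $F_* \ge F_0 - C\rho^3$, as required.

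\smallskip
\emph{Incompatible sets.} In this part the constants do not depend on $r$. Let $v$ be an even concave minorant of $u$ attaining $F_*$, as provided by Theorem~\ref{thm:exist} after normalization. We may assume that $F_* \ge F_0 - \eta$, for otherwise we are done when $N$ is large.

The concave function $v$ lies below the convex function $u_i$ on $U_i$. By separation \citep[Thm 31.1]{rockafellar}, there is an affine function $\ell_i$ with $v \le \ell_i$ on $\Omega$ and $\ell_i \le u_i$ on $U_i$. Write it as
\[
\ell_i(x) = -\lambda\big((1+\xi_i)x_i + S_i\cdot x_{-i} + b_i\big).
\]
Because $v$ is even, $v \le v_{S,\xi,b}$, and so $F_* \le F(S,\xi,b)$.

We first check that these parameters are small. On the ball $B$ with center $p_i$ and radius $r_0$, the function $D = \ell_i - v_0$ is affine, and $D(p_i) \le \lambda q_i(0) \le 0$. As $v \le v_0 + \eta$,
\[
\int_B \big(e^{v_0} - e^{\ell_i}\big)_+ \le \int_\Omega \big(e^{v_0+\eta} - e^v\big) \le C\eta .
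\]
On a fixed fraction of $B$ we have $D \le -|D(p_i)| - r_0|\nabla D|/2$. For $r$ small, it follows that $|D(p_i)| + |\nabla D| \le C\eta$. In the notation of Theorem~\ref{thm:expand}, this means that
\begin{equation}\label{small}
|S| + E \le Cr^2 .
\end{equation}

In particular, for $r$ small, the two points with $x_i = z \pm r$ and $x_{-i} = -2\kappa S_i$ belong to $U_i$. The inequality $\ell_i \le u_i$ at these points reads
\begin{equation}\label{slack}
\Gamma_i \ge r|\xi_i| + \vartheta R_i(S_i) \ge 0 .
\end{equation}
Let $\Gamma = \sum_i \Gamma_i$. By \eqref{slack} and the definition of $\Gamma_i$, we have $E \le C(\Gamma/r + |S|^2)$. With \eqref{small}, this gives $E(|S|+E) \le Cr\Gamma + C|S|^3$. For $r$ small, Theorem~\ref{thm:expand} and \eqref{slack} now yield
\begin{equation}\label{sound}
F_* \le F_0 - \frac\alpha4|S - S^\top|^2 - \frac{\Lambda\vartheta}{2}\sum_i R_i(S_i) + C|S|^3 .
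\end{equation}

Suppose that the longest row of $S$ has norm at least $2\rho$. Then $\sum_i R_i(S_i) \ge |S|^2/(4d)$ by \eqref{penalty}, while $|S|^3 \le Cr^2|S|^2$ by \eqref{small}. For $r$ small, $F_* \le F_0 - c|S|^2 \le F_0 - c\omega^2$. This is the last requirement on $r$, which we now fix.

In the remaining case, $|S|^3 = O(\rho^3) = O(N^{-9})$. If some $S_i$ is at distance at least $\omega/4$ from $\omega T_i$, then $R_i(S_i) \ge \omega^2/4$. If not, each $S_i$ is within $\omega/4$ of $\omega Z_i$ for some $Z_i \in T_i$. The resulting integer matrix $Z$ is not symmetric, and so $|S - S^\top| \ge \omega/2$. Either way, \eqref{sound} gives $F_* \le F_0 - c\omega^2 + O(N^{-9})$. Since $\omega^2 = N^{-8}$, the proof is complete.
\end{proof}

\subsection{A statistical--computational gap}

The randomized exponential time hypothesis \citep{dell} asserts that, for some $\delta > 0$, no randomized algorithm decides 3-SAT on $p$ variables in time $O(2^{\delta p})$ with error probability at most $1/3$. By the sparsification lemma \citep{ipz} and the usual splitting of variables \citep{tovey}, it is equivalent to the following statement.

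\begin{quote}
(rETH) For some $\delta_0 > 0$, no randomized algorithm with error probability at most $1/3$ decides in time $O(2^{\delta_0 m})$ the satisfiability of formulas with $m$ clauses, where each clause has at most three literals and each variable occurs in at most three clauses.
\end{quote}

Below, an estimator is a possibly randomized algorithm that reads binary digits of the observations. It may be designed for one particular pair $(d, L)$, and the constants hidden in its running time and its error may depend arbitrarily on that pair.

\begin{thm}\label{thm:gap}
Assume {\rm (rETH)}. There are $c_0 > 0$ and $d_0$, depending only on $\delta_0$, such that for each $d \ge d_0$ there is an $L$ for which the following hold.

(a) Suppose that an algorithm, given access to the values of $\log f$ to within $\eps$, runs in time $O(\eps^{-a})$ and returns $\pi_0^{\rm s}$ to within $O(\eps)$ with probability at least $3/4$, uniformly over $f \in \cF_d^2(L)$. Then $a \ge c_0 d^2$.

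(b) Let $a \ge 1$ and $\gamma > 0$. Suppose that an estimator based on an i.i.d.\ sample of size $n$ runs in time $O(n^a)$ and, for all large $n$, is within $O(n^{-\gamma})$ of $\pi_0^{\rm s}$ with probability at least $3/4$, uniformly over $f \in \cF_d^2(L)$. Then $a \ge c_0\gamma d^2$.
\end{thm}

\begin{proof}
We begin with (b). Take a formula as in (rETH), with $m$ large, and assign its clauses independently and uniformly to $d$ groups. For $i \ne j$, let $V_{ij} = V_{ji}$ be the set of variables occurring in both group $i$ and group $j$. A variable that occurs in $t \le 3$ clauses belongs to $V_{ij}$ with probability at most $t(t-1)/d^2 \le 2t/d^2$, so $V_{ij}$ has expected size at most $6m/d^2$. Reassigning one clause changes this size by at most three. By the bounded differences inequality, with probability $1 - o(1)$, every $V_{ij}$ has at most $7m/d^2$ elements and every group has at most $2m/d$ clauses. If this fails, we stop.

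Let $N = 2^{\lceil 7m/d^2\rceil}$. Encode the assignments of $V_{ij}$ by integers in $\{0, \dots, N-1\}$, using the same code for $(i,j)$ and $(j,i)$. For each assignment of the variables of group $i$ that satisfies all the clauses of that group, put in $T_i$ the vector of codes of its restrictions to the sets $V_{ij}$, $j \ne i$. This takes time $2^{6m/d}$, up to a polynomial factor. Partial assignments that agree pairwise have a common extension, so the formula is satisfiable if and only if $T_1, \dots, T_d$ are compatible.

Let $u$ be given by \eqref{hard}, and put $A = \int_\Omega e^u$ and $f = e^u/A$. Then $f \in \cF_d^2(L)$ for some $L$ depending only on $d$, and $c \le A \le C$. Moreover, $A\pi_0^{\rm s} = F_*$. By Theorem~\ref{thm:encode}, satisfiability is decided by knowing $A$, $F_0$ and $\pi_0^{\rm s}$ to within $O(N^{-9})$.

The numbers $F_0$, $z$ and $\kappa$ are rational functions of $e^{-\lambda}$ with rational coefficients, and we can take the $\chi_i$ to be translates of a piecewise polynomial with rational coefficients and knots. Hence $u$ can be evaluated to $b$ digits in time polynomial in $b$ and $N^d$. A Riemann sum with mesh $cN^{-9}$ then gives $A$ to the required accuracy, in time polynomial in $N^d$.

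To obtain $\pi_0^{\rm s}$, we run the estimator on $n = \lceil N^{9/\gamma}\rceil$ simulated observations. The first $O(\log n)$ digits of an observation are drawn by rejection sampling from the uniform distribution, with $O(\log n)$ trials allowed. Further digits are fair coin flips, drawn on demand. Since $u$ is bounded and Lipschitz, the constants can be chosen so that each observation is within $n^{-2}$ of $f$ in total variation. The whole sample is then within $1/n$ of a true sample.

We have thus decided satisfiability with probability at least $3/4 - o(1)$. Up to a factor polynomial in $m$, the time used is at most
\[
2^{C_0 m/d}\, n^a = O\big(2^{m(C_0/d + 63a/(\gamma d^2))}\big),
\]
where $C_0$ is an absolute constant. By (rETH), $C_0/d + 63a/(\gamma d^2) \ge \delta_0$. This proves (b) with $d_0 = \max(2, 2C_0/\delta_0)$ and $c_0 = \delta_0/126$.

For (a), we run the algorithm with $\eps = N^{-9}$ and answer its queries by evaluating $u - \log A$. The same count applies with $\gamma = 1$.
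\end{proof}

\begin{rem}
Assume (rETH), and take $d$ and $L$ as in Theorem~\ref{thm:gap}. By Theorem~\ref{thm:stat}, every exponent $\gamma < 2/(d+4)$ is achieved by a polynomial-time estimator. By Theorem~\ref{thm:gap}, an estimator achieving all of them has degree $a \ge 2c_0d^2/(d+4)$. Equivalently, for any given time budget $n^a$, once $d$ exceeds a constant multiple of $a$, every estimator within that budget is worse than the plug-in estimator by a power of $n$ along a sequence of sample sizes.
\end{rem}

\section{Conclusion and discussion}\label{sec:discussion}

For densities on a cube with a Lipschitz and semiconcave logarithm, the log-concave background can be approximated globally in polynomial time in every fixed dimension. Under (rETH), the degree for the symmetric log-concave background must grow with the dimension, even when time is measured against the sample size. The procedure of Table~\ref{tab:algo} has a very large exponent, and we do not propose it as a practical method.

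\subsection{Unbounded support}

Our polynomial bound is for a cube. On $\bbR^d$, truncation gives a weaker one. For example, let $f$ be a location mixture of standard Gaussians with means in a known ball. Restricting $f$ to a centered cube of half-side $O(\sqrt{\log(1/\eps)})$ changes the value of \eqref{pi0} by at most $\eps$. The gradient of $\log f$ grows at most linearly and its Hessian is bounded, so after rescaling and normalizing, \eqref{class} holds with $L = O(\log(1/\eps))$. Theorem~\ref{thm:algo} then gives additive accuracy $O(\eps)$ in the quasi-polynomial time $\exp(O(\log^{d+1}(1/\eps)))$.

\subsection{Less smoothness}

Semiconcavity is used only once, to show that the function \eqref{prox} is a minorant. That step is essential to our argument, and we make no claim about log-densities that are merely Lipschitz.

\subsection{The exact exponent}

For $\pi_0^{\rm s}$, with $d$ and $L$ as in Theorem~\ref{thm:gap}, the best exponent of $1/\eps$ lies between $c_0d^2$ and $C_dL^d$ under (rETH), and we have not determined it. Our lower bound uses symmetry to tie opposite facets together. Whether $\pi_0$ itself exhibits a statistical--computational gap remains open.

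\end{document}
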